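# How often can a regularized prediction change sign in a reproducing kernel Banach space?

Claude

*Autonomous unpublished manuscript*

**Abstract** In a reproducing kernel Hilbert space, the prediction of a regularization network with $n$ samples changes sign at most $n-1$ times as the regularization parameter varies. We study this number for the square loss in the real reproducing kernel Banach spaces of Fourier transforms of $L^p(\mu)$, where $1<p<\infty$ and $\mu$ is a symmetric nonatomic probability measure. Let $q$ be the conjugate exponent. If $q$ is an even integer, the number is at most $(q-1)+\cdots+(q-1)^{n-1}$. This bound is attained for Baire generic $\mu$, and for every $\mu$ if linear combinations of point values may be sampled and predicted. For even $q\ge4$, point values alone give exponentially many sign changes for every $\mu$. If $q$ is not an even integer, the number is unbounded already for three samples. Finally, for every $p\ne2$, a coefficient of $\ell^p$ regularized least squares in $d$ variables can change sign $(3^{d-1}-1)/2$ times, which is optimal for $p=4/3$ and $p=4$.

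**Keywords** Reproducing kernel Banach spaces · Characterization equations · Regularization paths · Lower bounds

## 1 Introduction

Let $\mathcal B$ be a real reproducing kernel Banach space (RKBS) on a set $X$, in the sense of [11,12]. Put $\mathbb N_n:=\{1,\dots,n\}$. Given samples $(x_j,y_j)\in X\times\mathbb R$, $j\in\mathbb N_n$, and $\nu>0$, a regularization network solves

$$\min_{f\in\mathcal B}\ \sum_{j\in\mathbb N_n}(f(x_j)-y_j)^2+\nu\|f\|_{\mathcal B}^2. \tag{1}$$

As $\nu$ varies, the minimizers trace the *regularization path*. In a Hilbert space their coefficients solve a linear system. The prediction at a point is then a rational function of $\nu$ whose numerator has degree at most $n-1$. Thus tuning $\nu$ can reverse the classification of that point at most $n-1$ times.

Zhang and Zhang [12] showed that in an RKBS the minimizer is still determined by $n$ characterization equations in $n$ unknowns. They observed that an even exponent in the feature space makes these equations polynomial, and suggested Gröbner bases for solving them. We ask how much of the simplicity of the Hilbert space path survives this reduction.

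Our main setting is the first example of [12]. Denote by $\mathcal M$ the set of symmetric nonatomic Borel probability measures on $\mathbb R^d$, with the total variation metric. For $\mu\in\mathcal M$ and $1<p<\infty$, let $\mathcal B_{p,\mu}$ consist of the real-valued functions

$$f(x)=\int u(t)e^{i x\cdot t}\,d\mu(t),\qquad \|f\|:=\|u\|_{L^p(\mu)}. \tag{2}$$

The sinc, Gaussian and Matérn kernels arise in this way.

A real function has *at least $k$ sign changes* if it takes nonzero values of alternating signs at $k+1$ increasing arguments. Let $V_{p,\mu}(n)$ be the supremum of the number of sign changes of a prediction along the path of (1). The supremum is over all test points and all data with at most $n$ samples. Set

$$q:=\frac p{p-1},\qquad N_q(n):=\sum_{k=1}^{n-1}(q-1)^k .$$

We shall prove the following.

- If $q$ is an even integer then $V_{p,\mu}(n)\le N_q(n)$. Equality holds for all $n$ when $\mu$ lies in a dense $G_\delta$ subset of $\mathcal M$.
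- If $q\ge4$ is even then $V_{p,\mu}(n)\ge(q/2)^{\lfloor n/2\rfloor-2}$ for every $\mu\in\mathcal M$ and $n\ge6$. For the sinc kernel the sample points are integers with $O(n)$ digits. Only six outputs are nonzero, and they do not depend on $n$.
- If $q$ is not an even integer then $V_{p,\mu}(3)=\infty$ for every $\mu\in\mathcal M$.

The closest earlier results concern nonsmooth problems. Gärtner, Jaggi and Maria [6] constructed support vector machines whose paths have exponentially many pieces. Mairal and Yu [9] proved that the lasso path in $d$ variables has $(3^d+1)/2$ linear segments in the worst case. Both arguments count changes of an active set, which the smooth problem (1) does not have. We borrow from [9] the plan of multiplying the complexity by adding one variable at a time, and we obtain their growth rate $3^d$ for every $\ell^p$ penalty with $1<p<\infty$, $p\ne2$.

Polynomial representations of the minimizer for even $q$ appear in [4,10], and complex critical points of $p$-norm problems are counted in [8]. Our upper bound resembles the count of tensor eigenvectors in [1], which can all be real [7]. Here all the solutions must in addition lie on a single path of minimizers. We know of no earlier exponential lower bound for the paths of (1) in uniformly convex and uniformly smooth spaces.

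Section 2 collects the tools. The exact bound is proved in Sect. 3, and prescribed measures are treated in Sect. 4. Section 5 deals with $\ell^p$ penalties in finitely many variables.

## 2 Regularization paths

It is convenient to allow any measure $\mu$ and any complex-valued *features* $\Phi_x\in L^q(\mu)$, $x\in X$. The associated RKBS consists of the functions

$$f_u(x):=\operatorname{Re}\int u\,\overline{\Phi_x}\,d\mu,\qquad u\in L^p(\mu),$$

with the quotient norm. For symmetric $\mu$, the features $\Phi_x(t)=e^{ix\cdot t}$ give (2). A *generalized sample* is a finite real linear combination of point values, a special case of the data in [12, Theorem 4]. Its feature is the same combination of the $\Phi_x$.

For $\lambda>0$, denote by $f_\lambda$ the minimizer of

$$\frac12\sum_{j\in\mathbb N_n}(f(x_j)-y_j)^2+\frac\lambda p\|f\|^p. \tag{3}$$

The first order conditions of (1) and (3) show that either both paths are identically zero, or neither contains zero. In the second case $f_\lambda$ solves (1) with $\nu=\lambda\|f_\lambda\|^{p-2}$. Conversely, the solution $f$ of (1) solves (3) with $\lambda=\nu\|f\|^{2-p}$. This correspondence is a continuous bijection of $(0,\infty)$, hence monotone. We may therefore count sign changes in $\lambda$.

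For $c\in\mathbb R^n$, set

$$F_c:=\sum_{j\in\mathbb N_n}c_j\Phi_{x_j},\qquad H_x(c):=\operatorname{Re}\int|F_c|^{q-2}F_c\,\overline{\Phi_x}\,d\mu .$$

The next lemma is the characterization equation [12, (38)] with rescaled coefficients; see also [10].

**Lemma 1** *We have $f_\lambda(x)=H_x(c(\lambda))$, where $c(\lambda)$ is the unique real solution of*

$$\lambda c_j+H_{x_j}(c)=y_j,\qquad j\in\mathbb N_n. \tag{4}$$

*The function $c(\lambda)$ is continuous, $|c(\lambda)|\le|y|/\lambda$, and $y\cdot c(\lambda)>0$ if $y\neq0$.*

*Proof* Equation (4) says that $c$ minimizes the strictly convex coercive function

$$D(c):=\frac\lambda2|c|^2+\frac1q\|F_c\|_q^q-y\cdot c .$$

For $u:=|F_c|^{q-2}F_c$ we have $|u|^{p-2}u=F_c$. Hence (4) gives

$$\sum_j(f_u(x_j)-y_j)\Phi_{x_j}+\lambda|u|^{p-2}u=0,$$

which is the optimality condition for (3) written in terms of $u$. Also, $y\cdot c=\lambda|c|^2+\|F_c\|_q^q$, which proves both inequalities. Continuity follows from boundedness and uniqueness. □

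Our inductions rest on a sign version of the leave-one-out principle (compare [2]).

**Lemma 2** *Let $D$ be differentiable, strictly convex and coercive on $\mathbb R^{n+1}$. Let $\tilde c$ be its minimizer, and let $c$ be its minimizer subject to $c_{n+1}=0$. Then*

$$\operatorname{sgn}\tilde c_{n+1}=-\operatorname{sgn}\partial_{n+1}D(c).$$

*In particular, if a sample $(x,\eta)$ is added to (4), its coefficient has the sign of $\eta-f_\lambda(x)$, where $f_\lambda$ is the path before the addition.*

*Proof* If $\partial_{n+1}D(c)=0$ then $\tilde c=c$. Otherwise $0>D(\tilde c)-D(c)\ge\partial_{n+1}D(c)\,\tilde c_{n+1}$. □

Let $\sigma$ be normalized Lebesgue measure on $[-\pi,\pi]$. It corresponds to the sinc kernel. Examples on the integers can be moved from $\sigma$ to any member of $\mathcal M$.

**Lemma 3** *Let $\rho$ be a positive even trigonometric polynomial. Suppose that, for the measure $\rho\,d\sigma$, some prediction has at least $N$ sign changes, and that all sample and test points are integers. Then for each $\mu\in\mathcal M$ there is $v\in\mathbb R^d\setminus\{0\}$ such that the same holds for $\rho(v\cdot t)\,d\mu(t)$, with each point $s$ replaced by $sv$. This also applies to generalized samples supported on the integers.*

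*Moreover, the set $\{\mu\in\mathcal M:V_{p,\mu}(n)\ge N\}$ is open.*

*Proof* Since $\mu$ has no atoms, Wiener's lemma says that the mean of $|\hat\mu|^2$ over $[-R,R]^d$ tends to zero as $R\to\infty$. Hence there are $v_k$ with $\sum_{j=1}^k|\hat\mu(jv_k)|^2<1/k$. The distribution of $v_k\cdot t$ modulo $2\pi$ then converges weakly to $\sigma$.

The corresponding functions $H_x$ converge pointwise. They are equicontinuous on bounded sets, so they converge locally uniformly. For fixed $\lambda$, the solutions of (4) are bounded, and each of their limit points solves the limiting equation. Thus the predictions converge for each $\lambda$, and $N+1$ strict signs persist for large $k$.

The same argument applies to convergence in total variation. □

Multiplying the measure by a positive constant only rescales $\lambda$. So the measure in Lemma 3 may be normalized to belong to $\mathcal M$.

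## 3 The exact bound for even conjugate exponents

Throughout this section $q=2m$ and $L:=2m-1$. Each $H_x$ is then a form, that is, a homogeneous polynomial, of degree $L$.

We use Bézout's inequality in the following version [5, Chap. 12]. For $n$ polynomial equations in $\mathbb C^n$, the sum of the multiplicities of the isolated solutions is at most the product of the degrees.

**Lemma 4** *Let $L\ge3$, and let $U$ be the gradient of a convex form of degree $L+1$ on $\mathbb R^n$. Let $A$ be positive definite and $y\ne0$. Define $\gamma:\mathbb R\to\mathbb R^n$ by*

$$A\gamma(\tau)+U(\gamma(\tau))=\tau y.$$

*If $H$ is a form of degree $e\ge1$, then $H\circ\gamma$ either vanishes identically or has at most $e(L^{n-1}-1)/(L-1)$ positive zeros.*

*Proof* The Jacobian of $c\mapsto Ac+U(c)$ is positive definite at real points. This map is therefore biholomorphic near each real point, and $\gamma$ is real analytic. Assume $H\circ\gamma\not\equiv0$. Choose a linear map $\Pi:\mathbb C^n\to\mathbb C^{n-1}$ with kernel $\mathbb Cy$, and consider

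$$\Pi(Ac+U(c))=0,\qquad H(c)=0. \tag{5}$$

Near $\gamma(\tau_0)$, the first $n-1$ equations have independent differentials and define a curve parametrized by the holomorphic extension of $\gamma$. Each real zero $\tau_0$ of $H\circ\gamma$ thus gives an isolated solution of (5), whose multiplicity is the order of that zero. In particular, the origin has multiplicity at least $e$.

The solution set of (5) is invariant under $c\mapsto\zeta c$ when $\zeta^{L-1}=1$. So a positive zero $\tau$ gives $L-1$ isolated solutions $\zeta\gamma(\tau)$. Different pairs $(\zeta,\tau)$ give different solutions, because their images $\zeta\tau y$ differ. If there are $Z$ positive zeros, we conclude that $e+(L-1)Z\le eL^{n-1}$. □

**Theorem 1** (Upper bound) *If $q$ is an even integer then, for arbitrary features in $L^q$ and $n$ samples, every prediction has at most $N_q(n)$ sign changes.*

*Proof* The case $y=0$ is trivial, and Cramer's rule settles $q=2$. Otherwise apply Lemma 4 with $A=I$, $U=(H_{x_j})_{j\in\mathbb N_n}$ and $H=H_x$. With $s:=\lambda^{1/(L-1)}$, homogeneity gives $c(\lambda)=s\gamma(s^{-L})$. The number of sign changes is hence at most $L(L^{n-1}-1)/(L-1)=N_q(n)$. □

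To attain this bound we need every form of degree $L$ to be available as a prediction.

**Lemma 5** *The coefficients of the Laurent polynomial*

$$z\mapsto\Big(\sum_jc_jz_j\Big)^m\Big(\sum_jc_jz_j^{-1}\Big)^{m-1}$$

*span the real forms of degree $L$ in $c$.*

*Proof* Let a linear functional $\Lambda$ annihilate these coefficients, and put $e(c):=\sum_jc_j$. We show by induction on $k=0,\dots,L$ that $\Lambda(e^{L-k}g)=0$ for all forms $g$ of degree $k$.

Take a linear form $a(c)=\sum_ja_jc_j$ and substitute $z_j=\exp(sa_j)$. The two sums become $e+sa+O(s^2)$ and $e-sa+O(s^2)$. By the induction hypothesis, $\Lambda$ annihilates all terms of the product with more than $L-k$ factors $e$. Therefore

$$0=b_k\,s^k\Lambda(e^{L-k}a^k)+O(s^{k+1}),$$

where $b_k$ is the coefficient of $s^k$ in

$$(1+s)^m(1-s)^{m-1}=(1+s)(1-s^2)^{m-1}.$$

We have $|b_k|=\binom{m-1}{\lfloor k/2\rfloor}\ne0$. Since the powers $a^k$ span the forms of degree $k$, the induction continues. At $k=L$ it gives $\Lambda=0$. □

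**Theorem 2** (Sharpness) *Let $q$ be an even integer.*

*(i) The measures $\mu$ with $V_{p,\mu}(n)=N_q(n)$ for all $n$ form a dense $G_\delta$ subset of $\mathcal M$. The same holds within $\{\mu\in\mathcal M:\mu\ll\mu_0\}$, for any $\mu_0\in\mathcal M$.*

*(ii) For every $\mu\in\mathcal M$ and every $n$, there are $n$ generalized samples for which some finite linear combination of values of $f_\lambda$ has exactly $N_q(n)$ sign changes.*

*Proof* Put $d_1:=0$ and $d_{n+1}:=Ld_n+1$, so that $Ld_n=N_q(n)$. Fix $0<\varepsilon<1$. We construct inductively integers $x_1,\dots,x_n$, outputs $y\ne0$, and an even trigonometric polynomial $\rho$ of mean one with $\|\rho-1\|_\infty<\varepsilon$. They will have two properties:

1. The map $\beta\mapsto\sum_j\beta_jx_j$ is injective on $\{\beta\in\mathbb Z^n:\|\beta\|_1\le L\}$.
2. For the measure $\rho\,d\sigma$, the coefficient $c_n(\lambda)$ is nonzero and alternates in sign at some $\lambda_0<\dots<\lambda_{d_n}$.

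For $n=1$ take $x_1=y_1=1$ and $\rho=1$. Suppose that stage $n$ has been reached.

First we multiply the sign changes by $L$. By Lemma 1, $r(\lambda):=c_n(\lambda)/(y\cdot c(\lambda))$ is continuous and has the sign of $c_n(\lambda)$. Choose a polynomial $P$ of degree $L$ with $L$ simple real roots, all smaller in modulus than $\min_i|r(\lambda_i)|$. Define the form

$$H(c):=(y\cdot c)^L\,P\Big(\frac{c_n}{y\cdot c}\Big).$$

Between $\lambda_{i-1}$ and $\lambda_i$, the function $r$ passes from one side of all the roots to the other. Also $H(c(\lambda_i))\neq0$. Hence $H(c(\lambda))$ is nonzero and alternates in sign at $Ld_n+1$ points.

Next we realize $H$ as a prediction. Expand

$$F_c^m\,\overline{F_c}^{\,m-1}=\sum_{s\in E}U_s(c)e^{is\theta},$$

where $E\subset\mathbb Z$ is finite. By property 1 and Lemma 5, $H=\sum_{s\in E}h_sU_s$ with real $h_s$. For a large integer $x$ and a small $\delta>0$, set

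$$\rho'(\theta):=\rho(\theta)+2\delta\sum_{s\in E}h_s\cos((x-s)\theta).$$

Then $\rho'$ has mean one and $\|\rho'-1\|_\infty<\varepsilon$. Its Fourier coefficients satisfy

$$\widehat{\rho'}(x_j-s)=\hat\rho(x_j-s),\qquad \widehat{\rho'}(x-s)=\delta h_s\qquad(j\in\mathbb N_n,\ s\in E).$$

So replacing $\rho$ by $\rho'$ leaves (4) unchanged and gives

$$f_\lambda(x)=\delta H(c(\lambda)). \tag{6}$$

This is a prediction from $n$ samples with at least $N_q(n)$ sign changes.

To complete the induction, add the sample $(x,\eta)$. We take $|\eta|$ smaller than $|f_\lambda(x)|$ at all $Ld_n+1$ alternation points, and give $\eta$ the sign of $f_\lambda(x)$ at the last of them. Since $f_\lambda(x)\to0$ as $\lambda\to\infty$, the function $\eta-f_\lambda(x)$ has at least $Ld_n+1$ sign changes. By Lemma 2, so does the new coefficient. Property 1 persists because $x$ is large.

By (6) and Lemma 3, each $\mu\in\mathcal M$ is within $O(\varepsilon)$ of some $\mu'\in\mathcal M$ with $\mu'\ll\mu$ and $V_{p,\mu'}(n)\ge N_q(n)$. This inequality therefore defines an open dense subset of each of the complete metric spaces in (i). Baire's theorem and Theorem 1 prove (i).

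For (ii), fix the final number of samples and repeat the induction with $\rho=1$, using features $e^{ix_j\theta}+R_j(\theta)$. Here the $R_j$ are trigonometric polynomials with real coefficients and $\|R_j\|_\infty<\varepsilon$. The forms $U_s$, $s\in E$, differ from those of Lemma 5 by $O(\varepsilon)$, uniformly in the frequencies. So they still span if $\varepsilon$ is chosen small enough in advance.

Write $H=\sum_{s\in E}h_sU_s$ and take as the next feature

$$e^{ix\theta}+\delta\sum_{s\in E}h_se^{is\theta},$$

with $x$ large and $\delta$ small. Its predicted value is again $\delta H(c(\lambda))$, and the rest of the induction is unchanged. Lemma 3 with $\rho=1$ and Theorem 1 finish the proof. □

## 4 Point samples in a prescribed space

We now keep the measure fixed and use point values only. The first construction makes successive pairs of coefficients wind around the origin, each pair $m$ times as often as the preceding one.

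**Theorem 3** (Even conjugate exponents) *Let $q=2m\ge4$. Then*

$$V_{p,\mu}(n)\ge m^{\lfloor n/2\rfloor-2}\qquad\text{for all }\mu\in\mathcal M,\ n\ge6.$$

*More precisely, put $L:=2m-1$, $t_k:=2m^{k+1}$ and $\kappa:=\binom{2m-1}{m}$. There is a rational $\varepsilon>0$, depending only on $m$, with the following property. For $K\ge2$, take $\mu=\sigma$, the sample points*

$$0,\ 1,\ t_0,\ t_0+1,\ t_1,\ t_1+1,\ \dots,\ t_{K-1},\ t_{K-1}+1,$$

*and the respective outputs*

$$\varepsilon,\ \varepsilon,\ \varepsilon,\ \varepsilon,\ \tfrac12\kappa\varepsilon^L,\ \tfrac14\kappa\varepsilon^L,\ 0,\ \dots,\ 0.$$

*Then $f_\lambda(t_K)$ has at least $m^{K-1}$ sign changes on $1\le\lambda\le2$.*

*Proof* By Lemma 3, it suffices to prove the second statement. All implied constants depend only on $m$.

*Step 1: a map of the plane.* Let $\Psi(b,a)=(A,B)$ consist of the coefficients of $z^0$ and $z^1$ in $(b+az)^m(1+z^{-1})^{m-1}$. The binomial theorem gives

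$$Q:=A+B=\sum_{j=0}^m\binom mj^2a^jb^{m-j},\qquad B=\frac am\,\partial_aQ .$$

We have $Q(1,s)=(1-s)^mP_m\big(\frac{1+s}{1-s}\big)$, where $P_m$ is the Legendre polynomial. Hence $Q=\prod_{i=1}^m(a+r_ib)$ with distinct $r_i>0$. It follows that $\Psi$ vanishes only at the origin, and that

$$\frac B{A+B}=\frac1m\sum_{i=1}^m\frac s{s+r_i},\qquad s:=\frac ab .$$

The right side has $m$ simple poles and increases between them. So $\Psi$ induces an $m$-fold covering of the real projective line.

On positive slopes the induced map $R(s):=B/A$ is increasing. It satisfies $R(1/s)=1/R(s)$, and $R(s)\sim ms$ as $s\to0$. We may therefore fix $0<r<1/4$ such that $R$ maps the arc $J:=[r,1/r]$ into its interior.

*Step 2: the equations follow this map.* Index the coefficients by their sample points. For an integer $s$,

$$f_\lambda(s)=\sum_{i_1+\dots+i_m-i_{m+1}-\dots-i_L=s}c_{i_1}\cdots c_{i_L}. \tag{7}$$

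For $\lambda\ge1$ and small $\varepsilon$, equations (4) and (7) give $\|c\|_1\le4\varepsilon+\|c\|_1^L$. This excludes $\|c\|_1=5\varepsilon$. As $c(\lambda)$ is continuous and tends to zero at infinity, we get $\|c\|_1<5\varepsilon$. In particular, the first four coefficients equal $\varepsilon/\lambda+O(\varepsilon^L)$.

From now on let $1\le\lambda\le2$. Put

$$v_k:=(c_{t_k},c_{t_k+1}),\qquad T_k:=\sum_{j=k}^{K-1}\|v_j\|_1.$$

Consider (7) at $s=t_k$ and $s=t_k+1$, where $1\le k\le K$. Every sample point is a multiple of $2m$ plus $0$ or $1$. Thus the multiples of $2m$ and the remainders must match separately. If a term uses only points below $t_k$, its first $m$ indices must lie in $\{t_{k-1},t_{k-1}+1\}$ and the others in $\{0,1\}$.

These terms add up to the vector $W_k$ of coefficients of $z^0$ and $z^1$ in

$$(b+az)^m(c_0+c_1z^{-1})^{m-1},\qquad (b,a)=v_{k-1}.$$

Consequently

$$W_k=(\varepsilon/\lambda)^{m-1}\big(\Psi(v_{k-1})+O(\varepsilon\|v_{k-1}\|_1^m)\big), \tag{8}$$

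and $\|W_k\|_1\le(5\varepsilon)^{L-1}\|v_{k-1}\|_1$. All remaining terms have total modulus at most $L(5\varepsilon)^{L-1}T_k$. Hence $W_K=(f_\lambda(t_K),f_\lambda(t_K+1))$, and

$$\lambda v_k=(y_{t_k},y_{t_k+1})-W_k+O(\varepsilon^{L-1}T_k),\qquad 1\le k<K. \tag{9}$$

We claim that $T_k\le2\|v_k\|_1$ for $1\le k<K$. This is clear for $k=K-1$. If it holds for some $k\ge2$, then (9) gives $\|v_k\|_1\le2\|W_k\|_1\le\frac12\|v_{k-1}\|_1$ for small $\varepsilon$. So it holds for $k-1$.

Since $\Psi(1,1)=(\kappa,\kappa)$, we now obtain

$$\frac{\lambda v_1}{\kappa\varepsilon^L}=\Big(\frac12-\lambda^{-L},\ \frac14-\lambda^{-L}\Big)+O(\varepsilon). \tag{10}$$

Define $v_K:=W_K$. By Step 1, $\|\Psi(v)\|_1$ is bounded below by a positive multiple of $\|v\|_1^m$. Equations (8)–(10) therefore show inductively that $v_1,\dots,v_K$ never vanish. They also show that, for $2\le k\le K$, the lines through $v_k$ and $\Psi(v_{k-1})$ make an angle $O(\varepsilon)$.

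*Step 3: counting turns.* A path in the projective line with both ends in $J$ has a winding number, obtained by closing it inside $J$. By (10), $v_1$ runs from the negative quadrant to the positive quadrant, close to a segment that avoids the origin. Its end slopes are within $O(\varepsilon)$ of $3/2$ and of a number in $[1/3,1/2]$. So they lie in $J$, and the winding number is $\pm1$.

Applying $\Psi$ multiplies the modulus of the winding number by $m$. It also places the ends in the compact subset $R(J)$ of the interior of $J$. For $\varepsilon$ small in terms of $m$, a further displacement by $O(\varepsilon)$ keeps the ends in $J$ and preserves the winding number.

Thus $v_K$ has winding number $\pm m^{K-1}$. It visits the open positive and negative quadrants alternately at least $m^{K-1}+1$ times. Its first coordinate is $f_\lambda(t_K)$, and the proof is complete. □

This limits what elimination, by Gröbner bases or otherwise, can achieve for (4) when $\lambda$ is kept as a parameter.

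**Corollary 4** *For the data of Theorem 3, every nonzero real polynomial $P$ with $P(\lambda,f_\lambda(t_K))=0$ on $[1,2]$ has more than $m^{K-1}$ monomials.*

*Proof* The prediction is analytic and not identically zero. We may thus divide $P$ by a power of its second variable and assume $P(\cdot,0)\not\equiv0$. This polynomial has at least $m^{K-1}$ positive roots, so Descartes' rule of signs applies. □

For the remaining exponents, the oscillation comes from a singularity of $|F_c|^{q-2}F_c$ that moves with $\lambda$.

**Theorem 5** (Other exponents) *If $q$ is not an even integer then $V_{p,\mu}(3)=\infty$ for every $\mu\in\mathcal M$. For $\mu=\sigma$, there are fixed outputs at $-1,0,1$ and a constant $C>0$ such that $f_\lambda(N)$ has at least $CN$ sign changes for all large integers $N$.*

*Proof* Again it suffices to treat $\sigma$. Put $\psi(s):=|s|^{q-2}s$ and

$$g_N(a):=\int\psi(\cos\theta-a)\cos N\theta\,d\sigma(\theta).$$

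Integration by parts gives $g_1(-1)=\frac{q-1}q\,g_0(-1)$, and $g_0(-1)>0$. As $q\ne2$, there is $a_0\in(-1,1)$ near $-1$ with

$$g_0(a_0)+2a_0g_1(a_0)\ne0. \tag{11}$$

Take the outputs $y=(1,-2a_0,1)$. By uniqueness, $c_{-1}=c_1$. Since $\lambda c(\lambda)\to y$ as $\lambda\to\infty$, we have $c_1>0$ for large $\lambda$, and $a(\lambda):=-c_0/(2c_1)\to a_0$. For such $\lambda$,

$$f_\lambda(N)=(2c_1)^{q-1}g_N(a(\lambda)).$$

If $a(\lambda)=a_0$, then $c$ is a multiple of $y$. By (4), so is the vector of fitted values, which contradicts (11). Hence $a(\lambda)$ traverses a nondegenerate compact subinterval of $(-1,1)$.

We use the classical estimate [3, Sect. 2.8]

$$\int_0^\infty s^{q-1}h(s)e^{\pm iNs}\,ds=\Gamma(q)e^{\pm i\pi q/2}h(0)N^{-q}+O(N^{-q-1}).$$

It holds uniformly for smooth $h$ with a common compact support and uniform bounds on each derivative.

For $0<\alpha<\pi$, the periodic function $\psi(\cos\theta-\cos\alpha)$ is even, and it is smooth away from $\pm\alpha$. Near $\alpha$ it equals $-\psi(\theta-\alpha)$ times a smooth function whose value at $\alpha$ is $\sin^{q-1}\alpha$. A partition of unity now gives

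$$g_N(\cos\alpha)=\frac{2\Gamma(q)}{\pi N^q}\,\sin\frac{\pi q}2\,\sin^{q-1}\alpha\,\sin N\alpha+O(N^{-q-1}),$$

uniformly on compact subsets of $(0,\pi)$. The factor $\sin(\pi q/2)$ is nonzero because $q$ is not an even integer. So $g_N$ has at least $CN$ sign changes on the interval traversed by $a(\lambda)$. The intermediate value theorem transfers them to $f_\lambda(N)$. □

## 5 Finitely many features

Finally, consider the linear functions $f(x)=w\cdot x$ on $\mathbb R^d$ with norm $\|w\|_p$. Let $M$ be the matrix with rows $x_j$, and put $A:=M^TM$ and $b:=M^Ty$. The minimizer $w(\lambda)$ of (3) is characterized by

$$(Aw)_k+\lambda|w_k|^{p-2}w_k=b_k,\qquad k\in\mathbb N_d. \tag{12}$$

Every positive semidefinite $A$, together with any $b$ in its range, arises from $d$ samples by taking $M=A^{1/2}$.

**Theorem 6** ($\ell^p$ penalties) *Let $1<p<\infty$, $p\ne2$. For every $d$ there are $d$ samples in $\mathbb R^d$ such that $w_d(\lambda)$ has at least $(3^{d-1}-1)/2$ sign changes. If $p=4/3$ or $p=4$, no coordinate has more, whatever the data.*

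*Proof* We use induction, keeping $A$ positive definite and $b=(1,\dots,1)$. For $d=1$ take $A=1$. Suppose that $w_d$ is nonzero and alternates in sign at $\lambda_0<\dots<\lambda_N$. Where $w_d\ne0$, put $h(\lambda):=\lambda|w_d(\lambda)|^{p-2}$.

Choose $C>0$ larger than all $h(\lambda_i)$ if $p<2$, and smaller than all of them if $p>2$. By (12),

$$g(\lambda):=1-(Aw)_d-Cw_d=w_d\,(h-C)\qquad\text{where }w_d\ne0.$$

The factor $h-C$ has one sign at all the $\lambda_i$. On $[\lambda_0,\lambda_N]$ it has the opposite sign whenever $|w_d|$ is sufficiently small and nonzero. Thus $g$ has at least three sign changes on each $[\lambda_{i-1},\lambda_i]$.

There is one more. Note that $w\cdot Aw+\lambda\|w\|_p^p=b\cdot w$, so $w$ is bounded and tends to zero as $\lambda\to\infty$.

- If $p<2$, increase $\lambda$ from $\lambda_N$ to the first zero of $w_d$, or to infinity if there is none. In either case $h\to\infty$. At infinity this follows from $hw_d=1-(Aw)_d\to1$.
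- If $p>2$, decrease $\lambda$ from $\lambda_0$ to the first zero of $w_d$, or to $0$ if there is none. In either case $h\to0$.

Hence $g$ has at least $3N+1$ sign changes.

Now border $A$ symmetrically by the vector $(A+CI)e_d$, with a last diagonal entry large enough for positive definiteness. Set $b_{d+1}=1$. Apply Lemma 2 to $\frac12w\cdot Aw-b\cdot w+\frac\lambda p\|w\|_p^p$. It shows that the new coordinate has the sign of $g$. The recursion $N\mapsto3N+1$ proves the lower bound.

For the upper bound we may assume that there are $d$ samples and $b\neq0$. If $p=4/3$, Lemma 1 gives $w_k=(M^Tc)_k^3$. So $w_k$ has the sign of a linear form in $c$, and Lemma 4 applies with $L=3$, $e=1$.

If $p=4$ and $A$ is positive definite, then $\gamma:=\sqrt\lambda\,w$ solves $A\gamma+(\gamma_k^3)_k=\sqrt\lambda\,b$. Lemma 4 applies again. For singular $A$, replace $A$ by $A+\delta I$, which preserves any finite collection of strict signs when $\delta>0$ is small. □

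## 6 Conclusion

The characterization equations of [12] have $n$ unknowns for every exponent, but their solution paths behave in three different ways. In the spaces (2), the worst-case number of sign changes is at most linear in $n$ for $q=2$. It is exponential for the other even $q$, and infinite from $n=3$ on for all remaining $q$. Thus the even exponents are exactly those for which the sample size controls this number, and $N_q(n)$ is the best bound valid for all measures.

Two questions remain. For point samples with the sinc or Gaussian kernel and even $q\ge4$, we have only placed the base of the exponential growth between $\sqrt{q/2}$ and $q-1$. Also, the oscillations in our examples have very small amplitude. The results concern exact paths, and give no lower bound on the cost of approximating a path to a fixed accuracy.

## References

1. Cartwright, D., Sturmfels, B.: The number of eigenvalues of a tensor. Linear Algebra Appl. **438**, 942–952 (2013)
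2. Craven, P., Wahba, G.: Smoothing noisy data with spline functions. Numer. Math. **31**, 377–403 (1979)
3. Erdélyi, A.: Asymptotic Expansions. Dover, New York (1956)
4. Fasshauer, G.E., Hickernell, F.J., Ye, Q.: Solving support vector machines in reproducing kernel Banach spaces with positive definite functions. Appl. Comput. Harmon. Anal. **38**, 115–139 (2015)
5. Fulton, W.: Intersection Theory, 2nd edn. Springer, New York (1998)
6. Gärtner, B., Jaggi, M., Maria, C.: An exponential lower bound on the complexity of regularization paths. J. Comput. Geom. **3**, 168–195 (2012)
7. Kozhasov, K.: On fully real eigenconfigurations of tensors. SIAM J. Appl. Algebra Geom. **2**, 339–347 (2018)
8. Kubjas, K., Kuznetsova, O., Sodomaco, L.: Algebraic degree of optimization over a variety with an application to $p$-norm distance degree. arXiv:2105.07785 (2021)
9. Mairal, J., Yu, B.: Complexity analysis of the Lasso regularization path. In: Proceedings of the 29th International Conference on Machine Learning (2012)
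10. Salzo, S., Suykens, J.A.K., Rosasco, L.: Solving $\ell^p$-norm regularization with tensor kernels. arXiv:1707.05609 (2017)
11. Zhang, H., Xu, Y., Zhang, J.: Reproducing kernel Banach spaces for machine learning. J. Mach. Learn. Res. **10**, 2741–2775 (2009)
12. Zhang, H., Zhang, J.: Regularized learning in Banach spaces as an optimization problem: representer theorems. J. Glob. Optim. **54**, 235–250 (2012)
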